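# Directional learning and the critical group size for public goods under turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated linear public goods game in which $n$ players do not know which of their two actions is the contribution, and observe only the direction in which their own payoff changes. Players know the round number, and each is replaced by a naive newcomer with probability $1/L$ per round. For $L\to\infty$ we determine, up to constant factors, how large such a group can be and still learn to provide the good. The critical size is $k^2L^3$, where $k$ is the maximal $k$-strength of the free-riding equilibrium. Far above this size, the contribution level tends to one half under every learning rule, even if a planner pools all observations. Far below it, contributions can be brought arbitrarily close to the maximum. When the total rate of return is large, any prescribed accuracy is achieved by a single finite-memory rule that knows neither $n$, $k$ nor $L$. The private cost of contributing is essential. If costs are shared equally, so that the dilemma disappears, the contribution level tends to one half under every rule as soon as $n\gg L$.

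---

Whether large groups can provide public goods is one of the oldest questions in the study of cooperation [1]. The classical obstacle is the incentive to free-ride, but the experimental record does not follow incentives alone. Large groups can contribute more than small ones [2], and subjects adjust their contributions systematically even when the game is hidden in a black box [3]. Across many experiments, cooperation declines faster when individuals have more influence on their own payoffs [4]. This raises the question of what a group can learn from payoffs at all.

Nax and Perc [5] posed this question for directional learning [6], where a player responds only to whether her payoff has gone up or down. They proposed that simultaneous deviations by several players can reinforce each other. They also proposed that long-run contributions are governed by the maximal $k$-strength of the free-riding equilibrium, which is the size of the largest coalition against which it is stable (see also [7]). Their argument and simulations concern one particular rule.

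Here we treat all directional rules at once. Two features of the environment make this meaningful. First, nobody is told which action is the contribution. This excludes the trivial rule "always contribute", while the rule of [5], which treats the two actions symmetrically, needs no such information. Second, knowledge is lost at a positive rate, because players stay for $L$ rounds on average and are then replaced. We show that $k$-strength does govern what can be learned, through the ratio $n/(k^2L^3)$.

Completely uncoupled rules are known that select Nash equilibria [8], efficient Nash equilibria [9] and welfare-maximizing outcomes [10], and recent rules use explicit one-bit messages [11]. A simple directional rule leads to collusion in Cournot competition [12]. These results concern a fixed set of players. In our setting the group grows, and for a fixed marginal per-capita return almost $n^{2/3}$ players may be replaced in every round. The turnover model is that of [13], where it is used for no-regret learning. The estimate that one player among many noisy ones is rarely pivotal is familiar from [14, 15], where it limits incentives; we use it to limit information. Keeping a joint random change when a common signal improves is the principle of one-bit distributed beamforming [16], which takes a time linear in $n$. The new ingredient below is a way for uninformed players to cancel their own aggregate fluctuations.

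An example shows why this matters. A lone learner among $n$ coin-flipping players notices her own cost in a fraction of about $k/\sqrt n$ of the rounds, and she cannot tell which rounds these are. She therefore needs about $n/k^2$ rounds, which suggests a critical size of only $k^2L$. Now suppose that everybody switches action at once, and that the upward and downward switches nearly cancel. The public good hardly changes, so every player feels her own cost. If all then try the action that has just paid less, all contribute, all earn more, and the change is kept. One such coincidence per lifetime suffices. We show that the group can hold its imbalance at the order $\sqrt{n/L}$ caused by the newcomers of a single round. Coincidences then occur at rate $k\sqrt{L/n}$, and comparing this rate with $1/L$ gives the cubic law.

We first describe the model and state the main theorem. We then prove its two halves, and turn to shared costs, richer feedback and the rule of [5]. Three probabilistic tools, (M1)–(M3), are collected in the Methods section.

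## Results

### Public goods game with directional learning and turnover

There are $n\ge2$ seats, each occupied by one player. In round $t=0,1,\dots$ the occupant of seat $i$ contributes $c_i^t\in\{0,1\}$ and earns
$$u_i^t=1-c_i^t+RS_t,\qquad S_t=\sum_l c_l^t .$$
We assume $1/n<R<1$, so that the game is a social dilemma with total rate of return $r=Rn$. If $j$ players jointly leave the free-riding equilibrium, each of them gains $Rj-1$. Hence no coalition of size at most
$$k=\lfloor 1/R\rfloor$$
can make all its members strictly better off, whereas a coalition of size $k+1$ can. This is what we mean by the maximal $k$-strength.

Before each round $t\ge1$, each occupant is independently replaced with probability $\epsilon=1/L$. Every player, including those of round $0$, has an independent hidden *label* $\xi$, uniform on $\{-1,+1\}$. She presses a *button* $a\in\{-1,+1\}$, and she contributes if and only if $a\xi=+1$. After each of her rounds except the first, she observes the sign of $u_i^t-u_i^{t-1}$.

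A *directional rule* chooses her button as a function of the round number, her arrival time, her earlier observations and her private random numbers. Memory is unrestricted. Let $V(n,R,L)$ be the supremum, over all directional rules, of the long-run contribution level
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{E[S_t]}{n}.$$
We write
$$\sigma=\sqrt{n/L},\qquad \lambda=\frac{kL}{\sigma}=\sqrt{\frac{k^2L^3}{n}} .$$

**Theorem:** *Consider any sequence of games with $L\to\infty$ and $\lambda\to\lambda_*\in[0,\infty]$.*

*(i) If $\lambda_*=0$, then $V\to1/2$.*

*(ii) If $\lambda_*=\infty$, then $V\to1$.*

*(iii) If $0<\lambda_*<\infty$, then, with an absolute constant $\gamma_*>0$,*
$$\frac12+\gamma_*\min(1,\lambda_*)\le\liminf V\le\limsup V\le1-\frac1{2+10\lambda_*}.$$

One observation is used throughout. With $\Delta_t=S_t-S_{t-1}$,
$$u_i^t-u_i^{t-1}=R\Delta_t-(c_i^t-c_i^{t-1}).\tag{1}$$
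A player who repeats her button therefore observes the sign of $\Delta_t$. If $|\Delta_t|\ge k+1$, so does every other player who was present in both rounds.

### Failure of learning in large groups

The upper bounds hold even for a *planner*, who sees all replacements and all observations, but no labels, and who chooses all buttons.

**Proposition 1:** *For every planner, and hence for every directional rule, each seat $i$ and round $t$ satisfy*
$$\frac1{2+10\lambda}\le P(c_i^t=1)\le1-\frac1{2+10\lambda}.$$

To prove this, condition on the replacement history of seat $i$. Let $y$ be the *age* of its occupant in round $t$, that is, the number of earlier rounds she has played. Let $\Delta'_\tau$ be the change, in round $\tau$, of the total contribution of the other seats. Call round $\tau$ *pivotal* if $|\Delta'_\tau|\le k+1$. Let $\Omega$ be the event that no round $\tau$ with $\max(1,t-y)\le\tau<t$ is pivotal.

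Reverse the label of this occupant and keep all other random inputs fixed. Nothing changes before her arrival. Suppose that all buttons up to round $\tau$ are unchanged and that $\tau$ is not pivotal. Then $\Delta'_\tau$ is unchanged. Under either label, $\Delta_\tau$ has the sign of $\Delta'_\tau$ and $|\Delta_\tau|\ge k+1$. By (1) all observations in round $\tau$ are unchanged, and so are the buttons in round $\tau+1$. By induction, the reversal is a measure-preserving involution of $\Omega$ that turns $c_i^t$ into $1-c_i^t$. Each value of $c_i^t$ thus has probability at least $P(\Omega)/2$.

By (M1), the conditional probability that a round is pivotal, given the past, is at most $(2k+3)/\sigma$. It is therefore at most $\psi=\min(1,5k/\sigma)$. Since $P(y\ge j)\le(1-\epsilon)^j$,
$$P(\Omega)\ge\sum_{j\ge0}\epsilon(1-\epsilon)^j(1-\psi)^j\ge\frac1{1+\psi L}\ge\frac1{1+5\lambda}.$$
This proves Proposition 1, and with it part (i) and the upper bound in part (iii). ∎

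### Provisioning below the critical size

Fix $m\ge7$. Cycle $j=0,1,\dots$ consists of the rounds $jm+1,\dots,jm+m$, which we call its steps $1,\dots,m$. Each player stores a *probe* button $x$ and a *habit* $b$, both equal to $+1$ on arrival. Within a cycle she is an *elder* if she arrived before the cycle began, and a *novice* if she arrived in step 1. Later arrivals press $+1$ until the cycle ends. The *balancing rule* is as follows, where $s$ and $w$ are temporary bits.

| Step | Elders press | Novices press | Update after the step |
|---|---|---|---|
| 1 | $x$ | $x$ | |
| 2 | $x$ | $-x$ | An elder sets $s=+1$ if her payoff fell, and $s=-1$ otherwise. |
| 3 | $sx$ | $x$ | |
| 4 | $-sx$ | $x$ | An elder sets $w=-sx$ if her payoff fell, and $w=sx$ otherwise. A novice replaces $x$ by $-x$ if her payoff fell. |
| 5 | $b$ | $b$ | |
| 6 | $w$ | $b$ | An elder replaces $b$ by $w$ if her payoff rose. |
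| $7,\dots,m$ | $b$ | $b$ | |

In step 2 the elders hold still and measure the imbalance of the novices. In step 4 the novices hold still and learn whether their imbalance adds to that of the elders, in which case they reverse it. At the same time each elder notes the button $w$ that seemed worse. In step 6 she tries this button, and she keeps it only if her own payoff rises.

**Proposition 2:** *For every $\eta\in(0,1)$ there are $m$ and $K$, depending only on $\eta$, with the following property. If*
$$L\ge K\qquad\text{and}\qquad Kk\le n\le k^2L^3/K,$$
*then under the balancing rule the expected contribution level, averaged over the first $J$ cycles, is at least $1-\eta$ for every $J\ge L$.*

The proof rests on three lemmas. We assume $L\ge2m$, and all constants in this subsection depend only on $m$. Let $\mathcal F_j$ be the history before cycle $j$. Let $z_i=\xi_ix_i$ at that moment, and define the *imbalance* $Z_j=\sum_iz_i$. Put
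$$\rho=\max(1,\sigma),\qquad v=\sigma^2/\rho^2,\qquad \pi=\min(1,k/\sigma),\qquad U_j=|Z_j|/\rho .$$
We write $\Delta^{(2)},\Delta^{(4)},\Delta^{(6)}$ for the changes of $S$ in steps 2, 4 and 6. By (1), all elders choose the same $s$, namely $s=+1$ exactly when $\Delta^{(2)}<0$. Likewise, the novices reverse $x$ exactly when $\Delta^{(4)}<0$.

**Lemma 1:** *There are constants $\gamma_0,A>0$ such that*
$$E[U_{j+1}^2\mid\mathcal F_j]\le U_j^2-v(\gamma_0U_j-A).\tag{2}$$

For the proof, condition on $\mathcal F_j$. Write $Z=Z_j$ and $\beta=(1-\epsilon)^m\ge1/2$. Let $Y$ be the sum of the labels of the novices who stay until the end of the cycle. Let $X$ be the sum of $\xi x$ over all other seats at the end of the cycle. With $F=\{\Delta^{(4)}<0\}$, we have $Z_{j+1}=X-Y$ on $F$ and $Z_{j+1}=X+Y$ otherwise. Hence
$$Z_{j+1}^2=(X+Y)^2-4XY\mathbf 1_F .$$

The variable $X+Y$ is a sum of independent signs with means $\beta z_i$, so its variance is $n(1-\beta^2)\le2m\sigma^2$. Given the replacements and the labels of all other players, $X$ is determined and $Y$ is centered. Thus $E[X]=\beta Z$ and $\operatorname{Var}X\le2m\sigma^2$. Also $E[Y^2]\le\sigma^2$. Applying the Cauchy–Schwarz inequality to $(X-\beta Z)Y\mathbf 1_F$ gives
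$$E[Z_{j+1}^2]\le\beta^2Z^2-4\beta Z\,E[Y\mathbf 1_F]+(2m+4\sqrt{2m})\sigma^2.\tag{3}$$

We next show that step 4 passes the measurement of step 2 on to the novices. For a fixed value of $s$, let $D(s)$ be the change of $S$ in step 4 if the elders use that value. Then $\Delta^{(4)}$ is one of $D(1)$ and $D(-1)$. Each $D(s)$ is a sum of independent terms in $\{-1,0,1\}$, one per seat. The term of seat $i$ equals $-sz_i$ unless that seat has a replacement in steps 1–4. Its mean is $-s\kappa z_i$, where
$$\kappa=(1-\epsilon)^4+\tfrac12\epsilon(1-\epsilon)^3\in[\tfrac12,1].$$
Therefore
$$E[D(s)]=-s\kappa Z,\qquad\operatorname{Var}D(s)\le16\sigma^2.\tag{4}$$

Suppose $Z\ne0$. Let $H$ be the event that, for at least one value of $s$, $D(s)$ does not have the strict sign of $-sZ$. Chebyshev's inequality gives $P(H)\le128\sigma^2/Z^2$, so $E[|Y|\mathbf 1_H]\le12\sigma^2/|Z|$. Let $G=\{\Delta^{(2)}<0\}$. Outside $H$, the event $F$ coincides with $G$ if $Z>0$, and with the complement of $G$ if $Z<0$. Since $E[Y]=0$,
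$$Z\,E[Y\mathbf 1_F]\ge g|Z|-12\sigma^2,\qquad g=E[Y\mathbf 1_G].\tag{5}$$
This also holds when $Z=0$.

It remains to bound $g$. Write $\Delta^{(2)}=\sum_le_l$ as a sum of independent changes, one per seat, and let $\Sigma_i=\sum_{l\ne i}e_l$. A novice in seat $i$ who stays has $e_i=-\xi_i$. Consequently
$$g=\tfrac12\epsilon(1-\epsilon)^{m-1}\sum_i\big[P(\Sigma_i<1)-P(\Sigma_i<-1)\big]\ge\frac\epsilon4\sum_iP(\Sigma_i=0).$$
In particular $g\ge0$.

Each $e_l$ has mean $-\epsilon(1-\epsilon)z_l/2$ and is nonzero with probability $\epsilon(1-\epsilon)+\epsilon/2$. It takes each of the values $\pm1$ with probability at most $\epsilon$. The quadratic generating polynomial of $e_l+1$ therefore has real roots, so $e_l+1$ is distributed as a sum of two independent Bernoulli variables. Moreover $\sigma^2/4\le\operatorname{Var}\Sigma_i\le2\sigma^2$.

First let $\epsilon|Z|\le\rho$, so that $|E[\Sigma_i]|\le\rho$. If $\sigma$ exceeds a suitable absolute constant $\sigma_0$, then (M2) bounds $P(\Sigma_i=0)$ below by a positive constant times $1/\sigma$. If $\sigma\le\sigma_0$, then $P(\Sigma_i=0)\ge(1-\epsilon)^{2n}\ge e^{-4\sigma_0^2}$. In both cases $g$ is at least a positive constant times $\sigma^2/\rho$.

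If instead $\epsilon|Z|>\rho$, then $(1-\beta^2)Z^2\ge\epsilon Z^2\ge\sigma^2|Z|/\rho$. In either case, (3) and (5) give
$$E[Z_{j+1}^2]\le Z^2-\gamma_0\sigma^2|Z|/\rho+A\sigma^2 .$$
Dividing by $\rho^2$ proves the lemma. ∎

Put $M=2(A+1)/\gamma_0$. Since $E[U_0^2]=n/\rho^2=vL$, summing (2) yields
$$\frac1J\sum_{j<J}E[U_j]\le\frac M2\qquad\text{for all }J\ge L.\tag{6}$$

Call a cycle *revealing* if $-1/R\le\Delta^{(4)}<1/R$. In such a cycle, by (1), an elder's payoff falls in step 4 exactly when she has switched to contributing. Thus $w$ is the contributing button for every elder. Let $\tau_j$ be the number of cycles from $j$ up to and including the first revealing one.

**Lemma 2:** *There are constants $C,\gamma_1>0$ and $\sigma_1\ge1$ such that*
$$E[\tau_j\mid\mathcal F_j]\le\frac{C(1+U_j^2)}{v\pi}.$$
*Moreover, if $\sigma\ge\sigma_1$ and $U_j\le M$, then cycle $j$ is revealing with conditional probability at least $\gamma_1\pi$.*

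We start with the second claim. Condition also on steps 1–3. In step 4, the contribution of each seat differs from the one its previous occupant would have made with probability $\epsilon/2$, independently across seats. So $\Delta^{(4)}$ is an integer plus a sum of independent Bernoulli variables, with variance between $\sigma^2/4$ and $\sigma^2/2$. By (4), its conditional mean $\mu$ satisfies
$$E[\mu^2\mid\mathcal F_j]\le E[D(1)^2+D(-1)^2\mid\mathcal F_j]\le2(M^2+16)\sigma^2 .$$
Hence $|\mu|\le2\sigma\sqrt{M^2+16}$ with probability at least $1/2$. On this event, and for $\sigma_1$ large enough, (M2) gives every integer in $[-\min(k,\sigma),0]$ a probability of at least a positive constant times $1/\sigma$. There are at least $\pi\sigma$ such integers, and each makes the cycle revealing.

Now suppose that $\sigma<\sigma_1$ and $U_j\le M$. Put $\ell=\lceil1/v\rceil$ and $d=\lfloor|Z_j|/2\rfloor\le M\sigma_1$. Consider the event that exactly $d$ replacements occur in cycles $j,\dots,j+\ell$, and that they have the following properties:

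- each occurs in step $m$ of one of the first $\ell$ of these cycles;
- they occur in distinct seats whose $z_i$ has the sign of $Z_j$;
- each brings a label of the opposite sign.

On this event there are no novices and $|Z_{j+\ell}|\le1$. Cycle $j+\ell$ then has $|\Delta^{(4)}|\le1<1/R$, so it is revealing. The event has probability at least
$$\binom{(n+|Z_j|)/2}{d}\Big(\frac{\ell\epsilon}2\Big)^d(1-\epsilon)^{nm(\ell+1)}\ge\Big(\frac{\ell\sigma^2}{4d}\Big)^de^{-4m\ell\sigma^2},$$
where the first factor on the right is $1$ if $d=0$. This is bounded below by a positive constant, because $1\le\ell\sigma^2\le2\sigma_1^2$.

After decreasing $\gamma_1$, we conclude for every $\sigma$ that whenever $U_i\le M$, one of the cycles $i,\dots,i+\ell$ is revealing with conditional probability at least $\gamma_1\pi$. Let $\Phi$ count the cycles with $U_i\le M$ among the $\tau_j$ cycles starting at $j$. Covering these by successive disjoint trials of $\ell+1$ cycles gives
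$$E[\Phi\mid\mathcal F_j]\le\frac{\ell+1}{\gamma_1\pi}\le\frac3{\gamma_1v\pi}.$$
By (2),
$$E[U_{i+1}^2-U_i^2\mid\mathcal F_i]\le-v+v(A+1)\mathbf 1_{\{U_i\le M\}} .$$
Sum this over $j\le i<j+\min(\tau_j,N)$ and let $N\to\infty$. The result is
$$E[\tau_j\mid\mathcal F_j]\le U_j^2/v+(A+1)E[\Phi\mid\mathcal F_j],$$
which proves the lemma. ∎

**Lemma 3:** *Let $\theta\le1/12$ and $k+1\le\theta n$. Suppose that a block of consecutive cycles contains a revealing cycle and at most $\theta n$ replacements. Then at least $(1-3\theta)n$ players contribute in each of the steps $7,\dots,m$ of its last cycle.*

To see this, call a button *bad* for a player if it does not contribute. In a given cycle of the block, let $\mathcal E$ be the set of elders still present in step 6, and let $Q=n-|\mathcal E|\le\theta n$. Let $B$ and $W$ count the members of $\mathcal E$ for whom $b$ (before the update) and $w$, respectively, are bad. Then
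$$|\Delta^{(6)}-(B-W)|\le Q.\tag{7}$$

In a revealing cycle $W=0$, so no update creates a bad habit. If $B>k+Q$, then $\Delta^{(6)}\ge k+1$ and all of $\mathcal E$ adopt $w$. In any case at most $k+2Q$ players have a bad habit after step 6. Each later replacement adds at most one bad habit, and at most $\theta n-Q$ replacements remain in the block. As long as no update creates a bad habit, their number therefore stays at most $k+2\theta n\le3\theta n$.

Consider now a later cycle that is not revealing, and assume inductively that $B\le3\theta n$. There are two cases.

- If $\Delta^{(4)}\ge1/R$, no payoff falls in step 4, and $w$ is the button of step 3. Hence $0<\Delta^{(4)}\le W-(|\mathcal E|-W)+Q$.
- If $\Delta^{(4)}<-1/R$, all payoffs fall, and $w$ is the button of step 4. Hence $0>\Delta^{(4)}\ge(|\mathcal E|-W)-W-Q$.

In both cases $W\ge n/2-Q$. By (7),
$$\Delta^{(6)}\le5\theta n-n/2\le-\theta n\le-(k+1).$$
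So all payoffs fall in step 6 and nobody changes her habit. This completes the induction. ∎

We can now prove Proposition 2. Take
$$\theta=\eta/12,\qquad m=\lceil24/\eta\rceil,\qquad T=\lfloor\theta^2L/m\rfloor .$$
For large $K$ we have $L\ge2m$, $T\ge1$ and $k+1\le\theta n$. The block of cycles $j,\dots,j+T-1$ has at most $\theta^2n$ replacements in expectation, so it has more than $\theta n$ with probability at most $\theta$. By Lemma 2, its conditional probability of containing no revealing cycle is at most
$$\min\{1,\zeta(1+U_j^2)\}\le\zeta+\sqrt\zeta\,U_j,\qquad\zeta=\frac C{v\pi T}.$$
Since $v\pi L\ge\min(n,L,\lambda)\ge\sqrt K$, we can choose $K$ so large that $\zeta+M\sqrt\zeta/2\le\eta/3$.

Apply Lemma 3 to each block contained in the first $J$ cycles, and use (6). Discard steps 1–6 of every cycle, as well as the first $T$ cycles. The average shortfall from full contribution is then at most
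$$\frac6m+\frac TJ+3\theta+\theta+\frac\eta3\le\frac\eta4+\frac{5\eta}{12}+\frac\eta3=\eta .\qquad∎$$

The buttons pressed in steps $7,\dots,m$ affect no update. If players press $-b$ in these steps, the same proof gives a contribution level of at most $\eta$. Under the conditions of Proposition 2, the Nash equilibrium can therefore be learned as well.

### Completion of the threshold

For part (ii) we may pass to a subsequence along which $n/k$ either tends to infinity or stays bounded. The first case is covered by Proposition 2. In the second case a simpler rule suffices. A newcomer presses $+1$ and then $-1$. From then on she presses $-1$ if her payoff fell, and $+1$ otherwise.

Under this rule a seat changes its contribution only in the first three rounds of an occupant. From round 3 on, the change $\Delta'$ in the total of the other seats therefore satisfies $E|\Delta'|\le3n/L$. By (1), a newcomer finds the contributing button if $|\Delta'|<1/R-1$ in her second round. Failure requires $|\Delta'|\ge\max(1,k-1)\ge k/2$, which has probability at most $6n/(kL)$. Thus $V\ge1-2/L-6n/(kL)\to1$, and part (ii) follows.

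For the lower bound in part (iii), use the balancing rule with $m=7$, and put $\theta=1/12$ and $T=\lfloor\theta^2L/7\rfloor$. Along the sequence,
$$\sigma\to\infty,\qquad n/k\to\infty,\qquad\pi=\lambda/L\to0,\qquad\pi T\to\theta^2\lambda_*/7 .$$
By (6) and Markov's inequality, $U_j\le M$ in at least half of the cycles on average. By Lemma 2, revealing cycles have expected long-run frequency at least $\gamma_1\pi/2$. By (M1), each cycle is revealing with conditional probability at most $5\pi$. The number $N_j$ of revealing cycles in the block $j,\dots,j+T-1$ therefore satisfies
$$E[N_j]\le(1+5\pi T)\,P(N_j\ge1).$$
So the long-run average of $P(N_j\ge1)$ is at least $\gamma_1\pi T/(2+10\pi T)$. By Chebyshev's inequality, the probability that a block has more than $\theta n$ replacements tends to zero. Lemma 3 now shows that $S_t\ge3n/4$ in an expected fraction of the rounds that is eventually at least a positive absolute constant times $\min(1,\lambda_*)$.

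It remains to check that the other rounds do not offset this gain. For this it suffices that the long-run average of $E[(1/2-S_t/n)^+]$ tends to zero. Let $Q_j$ be the number of replacements in cycle $j$. In each of the steps 1, 2, 3, 4 and 6, the elders all press $x$, all press $-x$, or all contribute. In these steps $S\ge(n-|Z_j|)/2-Q_j$.

By (M1), $|\Delta^{(6)}|\ge k+1$ except with probability at most $5\pi$. When this holds, either all elders adopt $w$, or $\Delta^{(6)}<0$ and none does. In both cases at least $(n-|Z_j|)/2-2Q_j$ habits are contributing ones after step 6. Up to further replacements, these habits are played in step 7 and in step 5 of the next cycle. Finally, $\pi$, $E[Q_j]/n=7/L$ and, by (6), the average of $E|Z_j|/n$ all tend to zero. This concludes the proof of the Theorem. ∎

### Shared costs and richer feedback

Suppose that the cost of contributions is shared equally, so that everybody earns $1+(R-1/n)S_t$. Total welfare is the same function of $S_t$ as before, but contributing is now strictly dominant.

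**Proposition 3:** *With shared costs, every directional rule satisfies*
$$\big|E[S_t]/n-\tfrac12\big|\le C\sqrt{L/n}$$
*in every round, where $C$ is an absolute constant.*

Indeed, every observation in round $\tau$ now equals the sign of $\Delta_\tau$. The claim follows from (M3) with $q=3$, because $2S_t-n=\sum_i\xi_ia_i$. ∎

Thus, if $L\to\infty$ and $L\ll n\ll k^2L^3$, directional learners can achieve almost full provision in the social dilemma, but asymptotically no more than chance once the dilemma is removed.

We return to private costs and allow more general comparisons. Under an *$(h,\Gamma)$-comparison rule*, a player selects up to $h$ functions of her own earlier payoffs before each round. Each function must be $\Gamma$-Lipschitz in the maximum norm. She then observes whether her new payoff is above, at or below each of their values. Her buttons and her choice of functions may depend on the round number, her arrival time, her private random numbers and the outcomes of her earlier comparisons.

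This class includes comparisons with a remembered benchmark payoff, and with a running aspiration level as in [17]. It also includes stateless $Q$-learning with zero discount factor, constant learning rate $\alpha$, and either softmax choice or greedy choice with uniform exploration. There the next button is decided by comparing the latest payoff with one randomized threshold, so $h=1$ and $\Gamma\le2/\alpha$.

**Proposition 4:** *Every $(h,\Gamma)$-comparison rule satisfies, in every round,*
$$\big|E[S_t]/n-\tfrac12\big|\le5h(1+\Gamma)\lambda+C\sqrt{L\log n/n},$$
*where $C$ is an absolute constant. For fixed $h$ and $\Gamma$, the contribution level therefore tends to $1/2$ whenever $\lambda\to0$.*

For the proof, give each player a shadow who does not affect the game. The shadow runs the same rule with the same random numbers, but is fed $RS_\tau$ in place of $u_i^\tau$. These two inputs differ by at most $1$. Until their first disagreement, player and shadow select the same functions. A comparison in round $\tau$ can thus produce the first disagreement only if $RS_\tau$ lies within $1+\Gamma$ of the shadow's threshold.

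That threshold is determined by the past and by the player's random numbers, and it leaves at most $5(1+\Gamma)k$ possible values of $S_\tau$. The expected age of a player is at most $L$. By (M1), player and shadow press different buttons in round $t$ with probability at most $5h(1+\Gamma)kL/\sigma$. The buttons of the shadows are covered by (M3), with symbols $S_\tau$ and $q=n+1$. This gives the inequality. If $\lambda\to0$, then $n\to\infty$ and eventually $L\le n^{1/3}$, so both terms vanish. ∎

Some restriction on feedback is necessary here. If $R$ is known and $1/R$ is not an integer, a single exact payoff reveals the label, since $u_i^t/R$ is an integer exactly when $c_i^t=1$.

Lastly, consider the original dynamics of [5], which has perturbations in place of turnover. Player $i$ contributes with probability $p_i\in\{0,\delta,\dots,1\}$. After a switch of action that changed her payoff, she moves $p_i$ by $\delta$ towards the action that paid more. Otherwise an interior $p_i$ moves by $-\delta$, $0$ or $\delta$ with equal probability, and an extreme $p_i$ stays put. With probability $\nu>0$ this update is replaced by a uniformly random move of $-\delta$, $0$ or $\delta$. Moves that would leave $[0,1]$ are cancelled.

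**Proposition 5:** *For fixed $\delta$ and $\nu$, the stationary contribution level of these dynamics tends to $1/2$ whenever $n/k^2\to\infty$.*

To prove this, start the process in its stationary distribution. Fix a player $i$ and an integer $T$, and take $t\ge T+2$. Given everything before the latest update, the actions in a round are independent, and each takes either value with probability at least $\nu\delta/3$. By (M2), one of the rounds $t-T,\dots,t-1$ is pivotal for $i$ with probability $O(Tk/\sqrt n)$.

Outside this event, the process agrees up to round $t$ with a modified process in which, from round $t-T$ on, everybody observes the sign of $\Delta'_\tau$. In the modified process, the other players evolve independently of the subsequent random numbers of $i$. Given their trajectory, the pair consisting of $p_i$ and the last action of $i$ is a time-inhomogeneous Markov chain. Its transitions commute with the reflection $(p,c)\mapsto(1-p,1-c)$.

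From any state, this chain is at $(0,0)$ after $1/\delta+1$ steps with probability at least $(\nu/3)^{1/\delta+1}$. It therefore forgets its initial state exponentially fast, uniformly in $n$. Comparing an initial state with its reflection shows that, in the modified process, $P(c_i^t=1)$ differs from $1/2$ by an amount that is exponentially small in $T$. Letting first $n/k^2\to\infty$ and then $T\to\infty$ proves the claim. ∎

The dependence of contributions on $R$ and $\delta$ reported in [5] is thus an effect of finite group size.

## Discussion

We have found the order of the largest group in which directional learners with a long but finite lifetime can provide a public good. Three factors enter. The cost of contributing is visible when the total changes by less than about $k$. Newcomers blur the total by about $\sqrt{n/L}$. One revealing round is needed every $L$ rounds. Together they give $k^2L^3$. A planner who sees every observation cannot improve on this order, and players with a few bits of memory and no messages attain it.

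The result supports the idea of [5] that joint deviations by more than $k$ players can be reinforced, for this is what happens in step 6. The role of $k$ is nevertheless the reverse of what stability considerations suggest. A stronger free-riding equilibrium raises the critical size, because the private cost is what gives each player information about her own action. Proposition 3 shows how much is lost without it. Propositions 1, 4 and 5 also call for caution in reading data, since a contribution level near one half in a large black-box group can mean that nothing has been learned.

The Theorem describes what can be learned. We do not claim that people use the balancing rule, or that it is an equilibrium of the repeated game. The rule relies on a common count of the rounds, and we do not know whether the cubic law can be attained without one. The exact limit of $V$ inside the critical window is also left open, as is the corresponding threshold for overlapping groups on a network.

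## Methods

**(M1) Noise from newcomers.** *In the model with turnover, fix a seat $i$ and a round $\tau\ge1$. Condition on the past, on the random numbers used by the rule or planner, and on the replacements and labels of seat $i$. Then the total contribution of the other seats in round $\tau$ takes any given value with probability at most $1/\sigma$.*

Indeed, let $N\sim\mathrm{Bin}(n-1,\epsilon)$ be the number of other seats with a newcomer. Given these seats, the total is a constant plus a $\mathrm{Bin}(N,1/2)$ variable, whose point probabilities are at most $(N+1)^{-1/2}$. Since
$$E\Big[\frac1{N+1}\Big]=\frac{1-(1-\epsilon)^n}{n\epsilon}\le\frac1{\sigma^2},$$
Jensen's inequality gives the claim.

**(M2) Local limit theorem.** We use the following bound of Platonov, quoted in [18]. *There is an absolute constant $C$ with the following property. If $X$ is an integer plus a sum of independent Bernoulli variables, with mean $\mu$ and variance $\omega^2>0$, then for every integer $j$*
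$$\Big|\omega P(X=j)-\varphi\Big(\frac{j-\mu}\omega\Big)\Big|\le\frac C\omega ,$$
*where $\varphi$ is the standard normal density.*

**(M3) Public information.** *Suppose that each round produces a public symbol from an alphabet of size $q\ge2$, which may depend on the labels in any way. Suppose that the button $a_i$ of each player in round $t$ is a function of $t$, her arrival time, her private random numbers and the symbols produced since her arrival and before round $t$. Then, with an absolute constant $C$,*
$$E\Big|\sum_i\xi_ia_i\Big|\le C\sqrt{nL\log q}.$$

To see this, condition on all replacements and private random numbers, and let $L'=\lceil L\rceil$. Let $N_j$ be the number of current players whose age lies in $[jL',(j+1)L')$. Their buttons are determined by the last $(j+1)L'$ symbols, so they form one of at most $q^{(j+1)L'}$ fixed sign vectors. The standard sub-Gaussian maximal inequality bounds the expected largest absolute inner product of these vectors with the independent labels by
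$$\sqrt{2N_j\log\big(2q^{(j+1)L'}\big)} .$$
Since $E[N_j]\le ne^{-j}$, Jensen's inequality and summation over $j$ give the claim.
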